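# Finding many overlapping biclusters by projections of logarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bicluster is a submatrix whose rows all read the same string. We study the recovery of $k$ biclusters implanted in a uniformly random matrix with $m$ columns over a fixed alphabet. The column sets are distinct but otherwise arbitrary, each row joins each bicluster independently, and the biclusters agree on the columns they share. Suppose that each bicluster takes a fraction $k^{-O(1)}$ of the rows and that each entry stays uncovered with constant probability. We recover all the column sets exactly from $k^{O(\log\log k)}\log m$ rows, in time $k^{O(\log\log k)}m^{O(1)}$.

The algorithm rests on a combinatorial theorem. Within any set of $k$ strings, the indicator of each string is a signed sum of $k^{O(\log\log k)}$ patterns, each involving at most $\log_2 k$ columns. The best previous bound that we know of is $k^{O(\log k)}$.

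We also consider rows that are noisy copies of $k$ unknown strings, each of frequency $k^{-O(1)}$, where a symbol survives with known probability $\mu\le 1/2$. Up to a factor $\log m$, we prove that $k^{\Theta(\log(1/\mu))}$ rows are necessary and sufficient, with running time polynomial in the size of the matrix. The exponent of the previous polynomial algorithm grows polynomially in $1/\mu$.

## 1 Introduction

Biclustering looks for groups of rows of a matrix that behave alike on a subset of the columns. The problem goes back to Hartigan [7], and Cheng and Church [3] brought it to the analysis of gene expression. In that application a bicluster represents a pathway, together with the conditions under which it is active. Since a gene may take part in many pathways, the matrix is expected to contain many biclusters that overlap in both directions.

Lonardi, Szpankowski and Yang [9] propose to find a bicluster by projecting the matrix on a few columns and counting the strings that appear (see also Murali and Kasif [12]). They analyze the case of one submatrix implanted in a random background, and they remark that solutions may overlap. We ask whether the counts of short projections suffice to recover *all* the implanted biclusters, however their column sets intersect. The difficulty is that a bicluster may have no column of its own, and may even be the union of other biclusters.

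Closely related models have been studied under the name of *noisy-or networks*. Jernite *et al.* [8] learn networks whose hidden variables can be singled out by suitable quartets of observed variables. Arora *et al.* [1] use tensor decomposition, under conditions on the weights that hold for random networks. These models allow noise on individual edges, which ours does not, but they restrict the column sets. Chen and Moitra [2] treat binary biclusters with disjoint rows and unrelated strings, in time $m^{O(\log k)}$ for fixed $k$.

The work closest to ours concerns *population recovery*, introduced by Dvir *et al.* [5]. Here each row is a copy of one of $k$ unknown strings, and each symbol survives with probability $\mu$. Wigderson and Yehudayoff [15] show that projections on $O(\log k)$ columns determine the population, with errors amplified by $k^{O(\log k)}$.

For fixed $\mu$, Lovett and Zhang [10] reduce the cost of population recovery to $k^{O(\log\log k)}$. De, Saks and Tang [4] make it polynomial, with exponent $\tilde O(1/\mu^4)$. Both improvements examine whole rows and rely on each row coming from a single string, so they do not give a better bound for short projections. When lost symbols are marked as erased, Moitra and Saks [11] achieve exponent $O(\mu^{-1}\log(2/\mu))$ with no bound on the number of strings. In that generality an exponent of order $1/\mu$ is necessary [13].

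Section 2 defines our problem. In Section 3 we prove the main theorem, which lowers the amplification for short projections from $k^{O(\log k)}$ to $k^{O(\log\log k)}$. Section 4 uses it to recover overlapping biclusters when rows join independently, no bicluster is too rare, and no column is almost always covered. In Section 5 we turn to disjoint rows. For strings that are not too rare, we obtain population recovery with exponent $O(\log(2/\mu))$, and we prove a matching lower bound for $\mu\le1/2$.

## 2 Notations and problem definition

Let $\Sigma$ be an alphabet of size $a\ge2$. We write $\log$ for the logarithm in base two and $\ln$ for the natural logarithm. For $k\ge2$ we put

$$K(k)=k^{4\log\log k+4}.$$

The *projection* of a string $x$ on a set $S$ of columns is denoted by $x_S$. For a set $W$ of strings, $W_S=\{x_S:x\in W\}$. We identify a binary string with the set of columns in which it has a one, and we write $\chi_S(x)=(-1)^{|x\cap S|}$ and $x^B=\prod_{j\in B}x_j$.

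Square brackets around a statement denote its indicator. A *pattern* is a function of the form $[x_S=u]$, and its *size* is $|S|$. The constant 1 is the pattern of size zero. A *signed sum* of patterns is a sum with coefficients $\pm1$. Repeated terms are allowed and are counted with multiplicity.

An *implanted matrix* $X\in\Sigma^{n\times m}$ is specified by a string $w\in\Sigma^m$, at most $k$ distinct nonempty column sets $C_\ell$, probabilities $\rho_\ell$, and a *fidelity* $0<\mu\le1$. It is generated as follows.

1. Each row joins the row set $R_\ell$ with probability $\rho_\ell$, independently over the rows and over $\ell$.
2. An entry is *covered* if it lies in some $R_\ell\times C_\ell$.
3. Independently for each entry, a covered entry in column $j$ is set to $w_j$ with probability $\mu$, and to a uniformly random symbol otherwise. An uncovered entry is uniformly random.

For $k=1$ and $\mu=1$ this is the model of [9], with a random number of implanted rows. Two biclusters that share a row must agree on their common columns, which is why a single string $w$ describes all of them.

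ALL BICLUSTERS problem

**Instance:** An implanted matrix $X$, its fidelity $\mu$, the bound $k$, and numbers $\rho,\theta>0$ such that every $\rho_\ell\ge\rho$ and every entry is uncovered with probability at least $\theta$.

**Question:** Find all the sets $C_\ell$ and the string $w$ on their union, and estimate the $\rho_\ell$.

Some condition like the one involving $\theta$ is needed, because columns that are always covered say nothing about which biclusters cover them. The condition allows the total number of biclusters joined by a row to be large. When $\mu=1$, the maximal row set for $C_\ell$ is found afterwards by selecting the rows that read $w_{C_\ell}$.

**Example 1** *Let $C_1=\{1,2\}$, $C_2=\{2,3\}$ and $C_3=\{1,2,3\}$. A row of $R_3$ looks exactly like a row of $R_1\cap R_2$. The third bicluster shows only in the number of such rows.*

## 3 Separating strings by short projections

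Suppose that we know a set $W$ of $k$ strings and want the frequency of one of them, say $y$. If some short projection distinguishes $y$ from all the others, one count is enough. In general there is no such projection, and several counts have to be combined.

**Example 2** *Let $W$ consist of the zero string and the $m$ binary strings with a single one. No projection on fewer than $m$ columns isolates the zero string. However, $[x=0]=1-\sum_j[x_j=1]$ on $W$.*

Each term of such a formula contributes a sampling error, so the formula must have few terms as well as small patterns.

**Theorem 1** *Let $k\ge2$, let $W\subseteq\Sigma^m$ contain at most $k$ strings, and let $y\in W$. On $W$, the function $[x=y]$ equals a signed sum of at most $K(k)$ patterns, each of size at most $\log k$. The sum can be computed deterministically in time $K(k)(km)^{O(1)}$.*

We shorten the patterns in rounds. The following lemma describes one round. Its case $b=2$ is a majority recursion of the kind used in [15], and by itself it gives $k^{O(\log k)}$ terms. The improvement comes from taking $b$ large and then applying the lemma again *inside each pattern that it produces*.

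**Lemma 1** *Let $V$ be a set of $N\ge1$ strings on at most $M$ columns. Let $b\ge2$ and $\gamma\ge1$ be real numbers with $b^\gamma\ge2M$. For every $A\subseteq V$, the function $[x\in A]$ equals on $V$ a signed sum of at most $N^\gamma$ patterns, each of size at most*

$$\frac{\ln N}{\ln\big(b/(b-1)\big)}.$$

*This quantity is at most $b\ln N$, and it equals $\log N$ when $b=2$. The sum can be computed in time $N^\gamma(NM)^{O(1)}$.*

**Proof** We use induction on $N$. If $N=1$, the sum is either empty or the constant 1. For $N\ge2$, let $V_{j\sigma}=\{x\in V:x_j=\sigma\}$. Empty sets $V_{j\sigma}$ are ignored below.

*Case 1: some column $j$ has $|V_{j\sigma}|\le(1-1/b)N$ for all $\sigma$.* By induction, there is a signed sum $P_\sigma$ that represents $A\cap V_{j\sigma}$ on $V_{j\sigma}$. On $V$ we then have

$$[x\in A]=\sum_\sigma[x_j=\sigma]\,P_\sigma(x).$$

The number of terms is at most $\sum_\sigma|V_{j\sigma}|^\gamma\le N^\gamma$.

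*Case 2: every column $j$ has a symbol $v_j$ shared by more than $(1-1/b)N$ strings.* These symbols form a string $v$, which need not belong to $V$. Put $B=A$ if $v\notin A$, and $B=V\setminus A$ otherwise. It suffices to represent $B$, at the price of one additional constant term.

Every string of $B$ differs from $v$. For $\sigma\ne v_j$, let $B_{j\sigma}$ consist of the strings of $B$ whose first difference from $v$ is the symbol $\sigma$ in column $j$. These sets partition $B$. By induction, let $P_{j\sigma}$ represent $B_{j\sigma}$ on the whole of $V_{j\sigma}$. On $V$ we have

$$[x\in B]=\sum_j\sum_{\sigma\ne v_j}[x_j=\sigma]\,P_{j\sigma}(x).$$

For each $j$ we have $\sum_{\sigma\ne v_j}|V_{j\sigma}|<N/b$. The number of terms for $A$ is therefore at most

$$1+M(N/b)^\gamma\le1+N^\gamma/2\le N^\gamma .$$

Multiplying a pattern by $[x_j=\sigma]$ either gives zero or increases its size by at most one. In both cases each recursive call has at most $(1-1/b)N$ strings, since $b\ge2$. This gives the bound on the size. The same two recurrences bound the number of calls by $2N^\gamma-1$, because Case 1 makes at least two calls. This gives the running time. □

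**Proof of Theorem 1** For each string of $W\setminus\{y\}$, select a column in which it differs from $y$. This expresses $[x=y]$ on $W$ as one pattern of size at most $k-1$.

Put $r=\lceil\log\log k\rceil$ and $M_i=2(\ln k)^2\,k^{2^{-i}}$. We claim that, for $0\le i\le r$, the function $[x=y]$ is on $W$ a signed sum of at most $k^{2i}$ patterns of size at most $M_i$. The claim holds for $i=0$, because $M_0\ge k-1$.

Assume the claim for some $i<r$, in which case $k\ge3$. Consider one of its patterns $[x_S=u]$. Apply Lemma 1 with

$$V=W_S,\qquad A=\{u\}\cap W_S,\qquad b=\sqrt{2M_i}\ge2,\qquad\gamma=2 .$$

The pattern is replaced, on all of $W$, by a signed sum of at most $k^2$ patterns of size at most $\sqrt{2M_i}\,\ln k=M_{i+1}$. Doing this for every pattern proves the claim for $i+1$.

After $r$ rounds the size is at most $M_r\le4(\ln k)^2\le2(\log k)^2$. We apply Lemma 1 to each pattern once more, with $b=2$ and $\gamma=2+2\log\log k$. This is allowed because $2^\gamma=4(\log k)^2\ge2M_r$. The resulting patterns have size at most $\log k$, and their number is at most $k^{2r+\gamma}\le K(k)$. The running time follows from that of Lemma 1. □

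Theorem 1 has some consequences outside biclustering, whose short proofs are in the Appendix.

**Corollary 1** *Let $k\ge2$.*

- *(a) If $f:\{0,1\}^m\to\mathbb R$ has at most $k$ nonzero values, then some set $B$ with $|B|\le\log k$ satisfies $\big|\sum_xf(x)\chi_B(x)\big|\ge\max_x|f(x)|/K(k)$.*
- *(b) If the Venn diagram of $m$ sets has $k$ nonempty regions inside their union, then the indicator of the union is a signed sum of at most $(k+1)K(k+1)$ indicators of intersections, each of at most $\log(k+1)$ sets.*
- *(c) The Möbius function of a lattice with $k$ elements satisfies $\sum_u|\mathrm{M\ddot ob}(\hat0,u)|\le kK(k)$.*

Part (b) should be compared with the formulas of Goaoc *et al.* [6], which have $k^{O(\log^2m)}$ terms. Their formulas do not repeat terms, whereas ours may. They also give examples that need $k^{2-o(1)}$ terms. We do not know whether $K(k)$ can be replaced by a polynomial in $k$.

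## 4 Statistical analysis

We now solve ALL BICLUSTERS. Overlaps make the counts of a projection nonlinear in the unknown probabilities. As is customary for noisy-or networks [1, 8], we work with the probability that a set of entries is entirely uncovered, whose logarithm is additive over the biclusters.

Let $Q(S)$ be the probability that a given row has no covered entry in the columns $S$. Then

$$Q(S)=\prod_{\ell:\,C_\ell\cap S\ne\emptyset}(1-\rho_\ell)\ \ge\ \prod_{j\in S}Q(\{j\})\ \ge\ \theta^{|S|}. \tag{1}$$

Put $\lambda_\ell=-\ln(1-\rho_\ell)\ge\rho$. Define $f:\{0,1\}^m\to\mathbb R$ by $f(C_\ell)=\lambda_\ell$, $f(0)=-\sum_\ell\lambda_\ell$, and $f=0$ elsewhere. By (1), we have $\sum_xf(x)[x_S=0]=\ln Q(S)$.

Suppose that a pattern $[x_S=u]$ requires zeros on $S_0$ and ones on $S_1$. Writing $[x_j=1]=1-[x_j=0]$ for each $j\in S_1$ gives

$$\sum_xf(x)[x_S=u]=\sum_{B\subseteq S_1}(-1)^{|B|}\ln Q(S_0\cup B). \tag{2}$$

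**Example 3** *In Example 1, only $C_3$ contains both columns 1 and 3. Equation (2) gives $\lambda_3=\ln Q(\{1,3\})-\ln Q(\{1\})-\ln Q(\{3\})$.*

To estimate $Q(S)$, put $\nu=\mu(1-1/a)$ and

$$\xi_{ij}=\frac{1/a+\nu-[X_{ij}=w_j]}{\nu}.$$

Given the row sets, these variables are independent. Their mean is 0 on covered entries and 1 on uncovered entries, and $|\xi_{ij}|\le1/\nu\le2/\mu$. Hence the average $\hat Q(S)$ of $\prod_{j\in S}\xi_{ij}$ over the rows is an unbiased estimate of $Q(S)$. It depends only on the projection on $S$.

Theorem 1 needs a list of candidate strings. We build the list one column at a time, following [5]. The algorithm is sketched in Figure 1.

```
ALL_BICLUSTERS(X, k, ρ, μ)
1  for each column j, w_j ← the most frequent symbol in the first half of the rows
2  L ← {empty string}
3  for j ← 1 to m do
4      W ← all strings of L extended by 0 or by 1
5      for each nonzero y in W do
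6          write [x = y] on W as a signed sum of patterns (Theorem 1)
7          e(y) ← the corresponding signed sum of right-hand sides of (2),
                  with Q estimated on the second half of the rows
8      L ← {zero string} ∪ {nonzero y in W : e(y) > ρ/2}
9  return w and the pairs (y, 1 − exp(−e(y))) for nonzero y in L
```

Figure 1: A sketch of the algorithm that recovers overlapping biclusters

**Theorem 2** *There is an absolute constant $c$ with the following property. Let $k\ge4$, $0<\epsilon\le\rho/3$ and $0<\delta<1/2$. Suppose that an instance of* ALL BICLUSTERS *has*

$$n\ \ge\ k^{\,c\left(\log\log k+\log\frac{2}{\theta\mu}\right)}\,\epsilon^{-2}\log\frac{am}{\delta}$$

*rows. With probability at least $1-\delta$, the algorithm of Figure 1 returns exactly the sets $C_\ell$, the string $w$ on their union, and each $\rho_\ell$ within $\epsilon$, in time polynomial in $n$, $m$ and $a$.*

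**Proof** In a column that belongs to some $C_\ell$, the probability of $w_j$ exceeds that of every other symbol by at least $\mu\rho$. By Hoeffding's inequality and a union bound, step 1 finds all these symbols with probability at least $1-\delta/2$. In the remaining columns $w_j$ has no effect on the distribution, so we may define it to be the symbol chosen in step 1. We condition on the first half of the rows and assume that step 1 has succeeded.

Put $k'=2k+2$, $d=\lfloor\log k'\rfloor$ and $\eta=\epsilon/(2k'K(k'))$. There are at most $(m+1)^d$ sets $S$ with $|S|\le d$, and each $\hat Q(S)$ is an average of independent terms bounded by $(2/\mu)^d$. Consequently

$$O\!\left(\eta^{-2}\Big(\frac{2}{\theta\mu}\Big)^{2d}d\,\log\frac{2m}{\delta}\right)$$

rows ensure, with probability at least $1-\delta/2$, that $|\hat Q(S)-Q(S)|\le\eta\theta^d$ for all these sets. Our hypothesis provides this many rows when $c$ is large. By (1), it follows that $|\ln\hat Q(S)-\ln Q(S)|\le2\eta$.

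We prove by induction that, after column $j$, the list $L$ consists of the zero string and the prefixes of length $j$ of the strings $C_\ell$. Assume this for $j-1$. Then $|W|\le k'$, and $W$ contains the prefix of length $j$ of every string in the support of $f$.

The identity computed in step 6 can therefore be summed against $f$. For nonzero $y$, the result is the sum of $\lambda_\ell$ over the $C_\ell$ with prefix $y$. This sum is either zero or at least $\rho$.

The identity has at most $K(k')$ patterns, and (2) has at most $2^d\le k'$ terms for each of them. The error of $e(y)$ is thus at most $2\eta k'K(k')=\epsilon\le\rho/3$. Step 8 keeps exactly the right strings, which completes the induction.

At $j=m$ the nonzero strings of $L$ are the sets $C_\ell$, and $|e(C_\ell)-\lambda_\ell|\le\epsilon$. The map $\lambda\mapsto1-e^{-\lambda}$ is 1-Lipschitz for $\lambda\ge0$, so the estimates of the $\rho_\ell$ are within $\epsilon$. The running time is $K(k')\,n\,(kma)^{O(1)}$. □

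## 5 Disjoint rows and random projections

When each row belongs to at most one bicluster, the $\log\log k$ term can be removed. We consider two variants of the model of Section 2. In both, a row joins bicluster $\ell$ with probability $\rho_\ell\ge\rho$, different rows are independent, and $k$, $\rho$ and $\mu$ are given. No condition involving $\theta$ is needed.

- **(D)** Each row joins at most one bicluster. The column sets are distinct, nonempty and otherwise arbitrary. The common string $w$ is now an assumption.
- **(P)** Each row joins exactly one bicluster. Every bicluster spans all the columns and has its own string, and these strings are distinct.

Model (P) is noisy population recovery. It also covers erasures, since blanks can be filled with random symbols.

**Theorem 3** *There is an absolute constant $c$ with the following property. Let $k\ge4$, $0<\epsilon\le\rho/3$, $0<\delta<1/2$ and*

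$$n\ \ge\ k^{\,c\log(2/\mu)}\,\epsilon^{-6}\log\frac{am}{\delta}.$$

*In time polynomial in $n$, $m$ and $a$, and with probability at least $1-\delta$, one can find exactly the column sets in model (D), or the strings in model (P), and estimate each $\rho_\ell$ within $\epsilon$.*

The new ingredient is a chain of random projections, each keeping half of the columns of the previous one. Its first step is the familiar parity estimator (see [5]). Since there are only $k$ strings, the step can be repeated at the cost of a factor $k$ each time.

**Lemma 2** *Let $V\subseteq\{0,1\}^m$ contain at most $k$ strings, and let $t\ge1$ be an integer. In time polynomial in $k$, $m$ and $t$, one can sample a set $S$ and an integer $g$ with $|g|\le k^{t-1}$ such that $S$ contains each column independently with probability $2^{-t}$, and*

$$\mathbf E[g\,\chi_S(x)]=[x=0]\qquad\text{for all }x\in V.$$

**Proof** For $t=1$, take $g=1$ and a uniformly random set $S$. Given a pair $(S,g)$ for $t$, let $S'$ be a uniformly random subset of $S$, and put

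$$g'=g\sum_{u\in V_S}\chi_S(u)\chi_{S'}(u).$$

Then $|g'|\le k|g|$. Given $(S,g)$, the mean of $\chi_{S'}(u)\chi_{S'}(x)$ is $[x_S=u]$. For $x\in V$, the conditional mean of $g'\chi_{S'}(x)$ is therefore $g\,\chi_S(x)$. Thus $(S',g')$ is a pair for $t+1$. □

We use Lemma 2 on the strings close to zero. The distant strings are removed by the filter of Lovett and Zhang [10], which is also used in [4].

**Lemma 3** *Let $W\subseteq\{0,1\}^m$ be a known set of at most $k$ strings, with $k\ge2$ and $0\in W$. For an unknown $x\in W$, suppose that we observe independent bits $z_j$ with means $p_j+\nu x_j$, where $0<\nu\le1$ and $0\le p_j\le1-\nu$ are known. For every $0<\epsilon<1/2$ there is a randomized estimator $\phi(z)$ with*

$$\big|\mathbf E[\phi]-[x=0]\big|\le2\epsilon\qquad\text{and}\qquad|\phi|\le k^{O(\log(2/\nu))}\epsilon^{-2}.$$

*It can be evaluated in time polynomial in $m$ and in the latter bound.*

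**Proof** Let $t$ be the least integer with $t\ge4$ and $\nu^22^{t/2}\ge2et$. Then $t=O(\log(2/\nu))$. Put

$$D=\Big\lceil4\log k+\frac2t\log\frac1\epsilon\Big\rceil,\qquad T=2^{tD/2},\qquad\Delta=\frac{2tD}{\nu^2}.$$

These choices give

$$k^t\le\epsilon T,\qquad(3/\nu)^D\le T,\qquad T^2\le k^{5t}\epsilon^{-2}. \tag{3}$$

Call $v\in W$ *near* if $|v|\le\Delta$, and *far* otherwise.

*The filter.* Let $F(z)=1$ if $\sum_{j\in v}(z_j-p_j)<\nu|v|/2$ for every far $v$, and let $F(z)=0$ otherwise. Let $h(x)$ be the mean of $F(z)$ when the source is $x$. Hoeffding's inequality and $e^{-\nu^2\Delta/2}\le T^{-2}$ give

$$h(0)\ge1-kT^{-2}\ge1-\epsilon,\qquad h(x)\le T^{-2}\quad\text{for far }x. \tag{4}$$

*The polynomial.* Apply Lemma 2 to the set of near strings. Call $S$ *good* if $|v\cap S|\le D$ for every near $v$. The probability that $S$ is not good is at most

$$k\Big(\frac{e\Delta}{D2^t}\Big)^D=k\Big(\frac{2et}{\nu^22^t}\Big)^D\le\frac kT .$$

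If $S$ is good, let $\mathcal B$ be the family of sets $B$ contained in $v\cap S$ for some near $v$. Otherwise let $\mathcal B$ be empty. Define

$$P(x)=g\sum_{B\in\mathcal B}(-2)^{|B|}x^B .$$

For good $S$ and near $x$, the nonzero terms are exactly those with $B\subseteq x\cap S$, so $P(x)=g\,\chi_S(x)$. For arbitrary $x$ we have $|P(x)|\le k^{t-1}\cdot k\,3^D$. By Lemma 2 and (3),

$$\big|\mathbf E[P(x)]-[x=0]\big|\le k^t/T\le\epsilon\quad\text{for near }x,\qquad|P(x)|\le\epsilon T^2\quad\text{for all }x. \tag{5}$$

*The estimator.* Obtain $z^{(B)}$ from $z$ by replacing each bit $z_j$ with $j\in B$ by a fresh bit of mean $p_j+\nu$. Put

$$\phi_B=F\big(z^{(B)}\big)\prod_{j\in B}\frac{z_j-p_j}{\nu},\qquad\phi=g\sum_{B\in\mathcal B}(-2)^{|B|}\phi_B .$$

The two factors of $\phi_B$ are independent, so $\mathbf E[\phi_B]=h(x\cup B)\,x^B=h(x)\,x^B$. Since $(S,g)$ is independent of all the bits, $\mathbf E[\phi]=h(x)\,\mathbf E[P(x)]$. By (4) and (5), the bias is at most $2\epsilon$ for $x=0$, and at most $\epsilon$ for every other $x\in W$.

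Finally, $|\phi_B|\le\nu^{-|B|}$ gives $|\phi|\le k^t(1+2/\nu)^D\le T^2$. The number of terms is at most $k2^D\le T^2$. The remaining claims follow from (3). □

**Proof of Theorem 3** We extend prefixes as in Figure 1. To test a candidate prefix $y$, we represent each candidate by the set of columns in which it differs from $y$. This produces at most $2k+2$ distinct binary strings, even when the last symbol ranges over $\Sigma$. Only $y$ is represented by zero.

In model (P), the list $L$ holds the true prefixes, and the candidates are their extensions by all the symbols. We observe $z_j=[X_{ij}\ne y_j]$. Lemma 3 applies with $\nu=\mu$ and $p_j=(1-\mu)(1-1/a)$.

In model (D), we first find $w$ on half of the rows, as in Theorem 2. The candidates are binary, and the zero string is always kept. We observe $z_j=[X_{ij}=w_j]$ if $y_j=0$, and its complement if $y_j=1$. Lemma 3 applies with $\nu=\mu(1-1/a)\ge\mu/2$, and with $p_j=1/a$ or $p_j=1-1/a-\nu$, respectively.

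In both models we use Lemma 3 with $\epsilon/4$, and we average $\phi$ over the rows with fresh randomness for each row. The bias is at most $\epsilon/2$. Along the correct execution the candidates are fixed in advance, and there are at most $(k+1)am$ of them. By Hoeffding's inequality, all their sampling errors are at most $\epsilon/2$ with probability at least $1-\delta/2$.

Each tested prefix has probability either zero or at least $\rho$. The threshold $\rho/2$ therefore makes every decision correctly, and the last estimates are within $\epsilon$ of the $\rho_\ell$. □

In model (P), the lower bound $\rho$ is used only to find the strings. If a list of $k$ strings containing them is supplied, Lemma 3 estimates their frequencies without it.

The standard example of even and odd sets shows that the dependence on the fidelity cannot be improved, beyond a constant factor in the exponent, when $\mu\le1/2$.

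**Theorem 4** *Let $k\ge4$ and $m>\log k$. In each of the three models there are two instances with different answers, with $\rho\ge1/k$ (and $\theta\ge1/2$ in the overlapping model), such that*

- *every projection on at most $\log k$ columns has the same distribution in both;*
- *an algorithm that is correct on each with probability at least $2/3$ needs $n\ge\frac13k^{\log(1/\mu)}$ rows.*

The proof is in the Appendix. For $\mu\le1/2$ and $\epsilon=\rho/3=1/(3k)$, Theorems 3 and 4 determine the number of rows as $k^{\Theta(\log(1/\mu))}$, up to the factor $\log(am/\delta)$. With the same $\rho$ and $\epsilon$, and with $\theta=1/2$, Theorem 2 is optimal in this sense when $\mu\le1/\log k$. For every $\mu$, its projections use at most one column more than is necessary.

## References

[1] ARORA, S., GE, R., MA, T., AND RISTESKI, A. Provable learning of noisy-or networks. In *Proceedings of STOC* (2017). arXiv:1612.08795.

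[2] CHEN, S., AND MOITRA, A. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *Proceedings of STOC* (2019). arXiv:1803.06521.

[3] CHENG, Y., AND CHURCH, G. M. Biclustering of expression data. In *Proceedings of ISMB* (2000), pp. 93–103.

[4] DE, A., SAKS, M., AND TANG, S. Noisy population recovery in polynomial time. In *Proceedings of FOCS* (2016). arXiv:1602.07616.

[5] DVIR, Z., RAO, A., WIGDERSON, A., AND YEHUDAYOFF, A. Restriction access. In *Proceedings of ITCS* (2012).

[6] GOAOC, X., MATOUŠEK, J., PATÁK, P., SAFERNOVÁ, Z., AND TANCER, M. Simplifying inclusion–exclusion formulas. *Combinatorics, Probability and Computing 24* (2015).

[7] HARTIGAN, J. A. Direct clustering of a data matrix. *Journal of the American Statistical Association 67* (1972), 123–129.

[8] JERNITE, Y., HALPERN, Y., AND SONTAG, D. Discovering hidden variables in noisy-or networks using quartet tests. In *Proceedings of NIPS* (2013).

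[9] LONARDI, S., SZPANKOWSKI, W., AND YANG, Q. Finding biclusters in gene expression data by random projections. Manuscript.

[10] LOVETT, S., AND ZHANG, J. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *Proceedings of STOC* (2015).

[11] MOITRA, A., AND SAKS, M. A polynomial time algorithm for lossy population recovery. In *Proceedings of FOCS* (2013).

[12] MURALI, T. M., AND KASIF, S. Extracting conserved gene expression motifs from gene expression data. In *Proceedings of PSB* (2003), pp. 77–88.

[13] POLYANSKIY, Y., SURESH, A. T., AND WU, Y. Sample complexity of population recovery. In *Proceedings of COLT* (2017).

[14] STANLEY, R. P. *Enumerative Combinatorics, Volume 1*, second edition. Cambridge University Press, 2012.

[15] WIGDERSON, A., AND YEHUDAYOFF, A. Population recovery and partial identification. In *Proceedings of FOCS* (2012).

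## Appendix

### Proofs

**Proof of Corollary 1** (a) We may assume $f\ne0$. Apply Theorem 1 to the support of $f$ and a string $y$ that maximizes $|f|$. Summing the identity against $f$ shows that some pattern of size at most $\log k$ satisfies

$$\Big|\sum_xf(x)[x_S=u]\Big|\ge|f(y)|/K(k).$$

Since $[x_S=u]$ is the average of $\chi_B(u)\chi_B(x)$ over $B\subseteq S$, one of these sets $B$ has the required property.

(b) Let $W$ consist of the membership vectors of the regions, together with the zero string. Apply Theorem 1 with $y=0$, and expand each pattern into at most $k+1$ signed monomials $x^B$. The indicator of the union is $1-[x=0]$. Its constant terms cancel, because it vanishes at zero. Every other monomial is the indicator of an intersection.

(c) Use the elements of the lattice as columns, and represent an element $v$ by the string $([j\le v])_j$. At $v$, the monomial $x^B$ equals $[\bigvee B\le v]$. Apply Theorem 1 to the string of $\hat0$, expand into monomials, and collect the monomials with the same join. This gives

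$$[v=\hat0]=\sum_{u\le v}c_u\quad\text{for all }v,\qquad\text{with}\quad\sum_u|c_u|\le kK(k).$$

These equations are the recursion that defines $c_u=\mathrm{M\ddot ob}(\hat0,u)$ [14, Chapter 3]. □

**Proof of Theorem 4** Put $d=\lfloor\log k\rfloor+1$. The first instance uses the subsets of $\{1,\dots,d\}$ of odd size, and the second uses those of even size. Each subset is given probability $2^{1-d}\ge1/k$. In the overlapping model and in (D), the empty set stands for no bicluster. In (P), the subsets are read as strings over two fixed symbols.

Each of the first $d$ columns lies in $2^{d-2}$ of the sets. In the overlapping model an entry is therefore covered with probability at most $1/2$. The remaining columns are independent of the first $d$ and have the same distribution in both instances, so we ignore them.

Let $S$ be a proper subset of $\{1,\dots,d\}$. Flipping a column outside $S$ is a bijection between the odd and the even sets that preserves the intersection with $S$. Hence the projections on $S$ have the same distribution in both instances, for every fidelity. This proves the first claim.

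A row of fidelity $\mu$ can be generated from a row of fidelity 1 by replacing each entry, independently with probability $1-\mu$, by a uniformly random symbol. Condition on the set of retained columns. Unless all $d$ columns are retained, the two instances give the same distribution, by the previous paragraph.

The total variation distance is thus at most $\mu^d$ for one row, and at most $n\mu^d$ for $n$ rows. Success probability $2/3$ on both instances requires distance at least $1/3$. Therefore $n\ge\frac13\mu^{-d}\ge\frac13k^{\log(1/\mu)}$. □
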